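# How Much Randomness Is a Soft Prediction Worth? Exact Bounds for Ski Rental and Other Online Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online algorithms that may ask a machine learning model for exact real numbers describing the input distribution, such as Kodialam's soft prediction that a ski season will be short. We show that in the worst case each number is worth exactly one coin flip. A deterministic algorithm that requests $k$ numbers one at a time can match the best mixture of $2^k$ deterministic algorithms, and can do no better. If it requests them all at once, $2^k$ becomes $k+1$. The lower bound holds for general online problems and for every continuous statistic, quantile or minimizer of a convex loss. For Ski Rental we find the optimal ratios in closed form, correct the ratio claimed to be optimal for one soft prediction, and determine the cost of prediction errors.

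## 1 Introduction

An online algorithm has two standard defenses against an unknown future. It can randomize, so that no single input is very bad for it. It can also consult a learned model of the input distribution and tailor its decision to the answer.

The two defenses overlap. By the minimax principle [16], a deterministic algorithm that knows the whole distribution has the same worst-case guarantee as a randomized algorithm that knows nothing. A learned model, however, usually reports only a few numbers. We ask how much those numbers are worth.

The *Ski Rental Problem* makes the question concrete. A skier rents at unit rate, may buy at price $B$, and does not know when the season will end. The best competitive ratio is $2$ without randomness and $e/(e-1)$ with it [6]. Kodialam [7] gave the skier the probability $\alpha$ that the season lasts at most $B$. He found that at $\alpha_0=\frac{e-2}{e-1}$ this prediction gives a randomized skier nothing. Every richer prediction also has a useless value, because the adversary can play the classical worst-case distribution. What better predictions can do in the worst case is replace the skier's randomness, and we determine exactly how much of it they can replace.

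### 1.1 Prior Work & Our Contribution

Purohit, Svitkina and Kumar [10] studied Ski Rental with a predicted season length, and Kodialam [7] replaced this by a probability. Sun et al. [14] and Yoshinaga and Kawase [17] compute optimal randomized strategies from the probabilities of one interval or of nested intervals. Shen, Vitercik and Wikum [12] showed that a deterministic skier given $\alpha$ has optimal ratio $1+\min\{1-\alpha,\,2\sqrt{\alpha(1-\alpha)}\}$, which is $1.8$ in the worst case. These works fix the question put to the model. We optimize over the questions as well.

Let $\rho_s$ be the best ratio, without predictions, of a mixture of $s$ deterministic algorithms. Such mixtures are called *barely random* [11]. Our results are as follows.

1. **An exact exchange rate (Theorem 1).** Suppose an online algorithm obtains $k_1,\dots,k_n$ real numbers in $n$ adaptive rounds, and then randomizes over $t$ choices. Its optimal ratio is exactly $\rho_s$, where $s=t\prod_i(k_i+1)$. Soft predictions attain this ratio, and no continuous statistic, quantile or convex-loss minimizer improves on it.

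2. **Closed forms for Ski Rental (Theorem 2).** We compute $\rho_s$, both with and without a given $\alpha$. A deterministic skier with $k$ adaptive predictions has optimal ratio
$$\frac{1}{1-(1+2^{-k})^{-2^k}}=\frac{e}{e-1}+\Theta(2^{-k}).$$
With unlimited randomness, the ratio of [7] is optimal for $\alpha\le\alpha_0$. For $\alpha>\alpha_0$ it is not, and the optimum is $2-\alpha$.

3. **The limits of threshold questions (Theorem 3).** Questions of the kind used in [7] are optimal in a single round. Even when asked adaptively, they leave a gap of $\Theta(1/k)$ to $e/(e-1)$. Blurred thresholds attain the exact adaptive optimum.

4. **Errors (Theorem 4).** If soft predictions may be off by $\epsilon$, the best deterministic ratio with any number of them is $\frac{e+\epsilon\ln(1/\epsilon)}{e-1}+O(\epsilon)$.

The main result is the lower bound in Theorem 1. For a model with only $s$ possible answers, the bound $\rho_s$ follows at once from the minimax theorem. Our models return infinitely precise answers, and the algorithm may use them in any way. The setting also differs from advice complexity, where finitely many bits describe the realized input; see Mikkelsen [9] for its relation to randomization.

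The proof borrows the idea of multiplying the multiplicities of open covers from Gromov's theorem on the widths of fibers [4, Corollary H$'_1$], as presented by Balitskiy and Berdnikov [2, Theorem 2.1]. We combine this with Cellina's approximate selections [3] and a fixed point of the game. A related exponential effect is known for recovering a vector from adaptive continuous measurements, with an upper bound by Krieg, Novak and Ullrich [8] and lower bounds by Ullrich [15]. There the gain requires nonlinear measurements. Here linear ones are already optimal, and the value is determined exactly for each individual problem.

### 1.2 The Ski Rental Problem

We use the continuous model of [7], scaled so that $B=1$. The skier picks a purchase time $x\in X=[0,\infty]$, and the season has length $y\in Y=(0,\infty)$. The cost and the competitive ratio are
$$C(x,y)=\min(x,y)+\mathbf 1[x<y],\qquad CR(x,y)=\frac{C(x,y)}{\min(y,1)}.$$

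Theorem 1 needs little of this structure. By an *online problem* we mean a compact space $X$ of deterministic algorithms, a space $Y$ of inputs, and a function $CR:X\times Y\to[1,\infty)$ that is lower semicontinuous in $x$ and measurable in $y$.

Ski Rental qualifies. So does any problem with finite request sequences, finitely many responses to each request, finite costs and positive optimal costs. In that case $X$ is a product of finite sets, and $CR(\cdot,y)$ depends on finitely many coordinates. We call the algorithm the skier in all cases.

### 1.3 The Competitive Ratio

Write $R(p,q)$ for the expectation of $CR(x,y)$ when $x\sim p$ and $y\sim q$ independently, identifying a point with its point mass. Let $\mathcal P_s$ be the set of distributions on $X$ supported on at most $s$ points.

The adversary chooses $q$ from a set $\mathcal A$. This is either the set $\mathcal Q$ of all distributions, or the set $\mathcal Q_\alpha$ of those giving probability $\alpha\in(0,1)$ to a fixed event $S\ne\emptyset,Y$. For Ski Rental, $S=\{y\le1\}$. With $\beta=1-\alpha$, the worst-case expected ratios are
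$$J(p)=\sup_yR(p,y),\qquad J(p;\alpha)=\alpha\sup_{y\in S}R(p,y)+\beta\sup_{y\notin S}R(p,y).\tag{1}$$
Their infima over $\mathcal P_s$ are $\rho_s$ and $\rho_s(\alpha)$. We write $\rho_s(\mathcal A)$ to cover both cases.

We next describe the model. A *polytope* is the convex hull of finitely many finitely supported distributions in $\mathcal A$. A *predictor with $k$ outputs* assigns to each $q\in\mathcal A$ a nonempty convex set $\Gamma(q)\subseteq\mathbb R^k$ of allowed answers, such that
$$\{(q,u):q\in\Delta,\ u\in\Gamma(q)\}\ \text{ is compact for every polytope }\Delta.$$
This definition includes:

- a *soft prediction* $\mathbb E_q[g(y)]$ with $g:Y\to[0,1]$, which is the probability of a possibly noisy binary label;
- any statistic that is continuous on polytopes, such as a variance or an entropy;
- a quantile at a level in $(0,1)$;
- the minimizers of $\mathbb E_q[\ell(u,y)]$ over a compact convex set of reports $u\in\mathbb R^k$, for any bounded loss $\ell$ that is continuous and convex in $u$.

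A skier of *type* $(k_1,\dots,k_n;t)$ consults $n$ predictors in turn before the input begins. The $i$th has $k_i$ outputs and may depend on the earlier answers. The skier then plays some $p\in\mathcal P_t$, so $t=1$ means that the skier is deterministic. All these choices are arbitrary functions of the answers. The skier's *ratio* is the supremum of $R(p,q)$ over all $q\in\mathcal A$ and all answers allowed for $q$.

### 1.4 Reducing the Skier's Strategy Space

We first simplify the finitely supported strategies for Ski Rental. The worst ratio over $y>1$ is $1+\mathbb E_p[x]$. Moving purchases after time $1$ to time $1$ does not increase this, and changes nothing for $y\le1$. An atom at $0$ makes both expressions in (1) infinite.

We may therefore take $p$ to have atoms $0<x_1<\dots<x_m\le1$ with masses $p_j>0$. Put $x_0=0$ and
$$d_j=x_j-x_{j-1},\qquad P_j=\sum_{i\le j}p_i,\qquad \Pi_j=\prod_{i\le j}(1+d_i)=1+\sum_{i\le j}\Pi_{i-1}d_i.$$
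As $y$ decreases to $x_j$, the expected cost tends to
$$c_j=P_j+\sum_{i\le j}(1-P_{i-1})d_i.$$
Between atoms the expected cost has slope at most $1$, and after $x_m$ it equals $c_m$.

On any such grid, the *equalizing strategy* is
$$p_j=(A-1)\Pi_{j-1}d_j,\qquad A=\frac{\Pi_m}{\Pi_m-1}.\tag{2}$$
It has $1-P_{j-1}=A-(A-1)\Pi_{j-1}$, so $c_j-c_{j-1}=Ad_j$. Hence
$$c_j=Ax_j,\qquad \mathbb E_p[C(x,y)]\le A\min(y,x_m)\quad\text{for all }y.\tag{3}$$
On the uniform grid $z/s,2z/s,\dots,z$, the constant $A$ equals
$$A_s(z)=\frac1{1-(1+z/s)^{-s}}.$$
The function $A_s$ is a decreasing bijection from $(0,\infty)$ to $(1,\infty)$.

Uniform grids are best in the following sense. Suppose $p$ has $m\le s$ atoms and $c_j\le Ax_j$ for all $j$. Then $A>1$, since $c_1>x_1$, so $A=A_s(z)$ for a unique $z$. We claim that
$$z\le x_m\qquad\text{and}\qquad c_m\ge Az.\tag{4}$$

The hypothesis reads $P_j\le\sum_{i\le j}(A-1+P_{i-1})d_i$. By induction, $A-1+P_j\le(A-1)\Pi_j$, and at $j=m$ this gives $\Pi_m\ge A/(A-1)$. Let $l$ be the first index with $\Pi_l\ge A/(A-1)$. Put $d_j'=d_j$ for $j<l$, and choose $d_l'\in(0,d_l]$ so that
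$$\prod_{j\le l}(1+d_j')=\frac A{A-1}=(1+z/s)^s.$$
Since $l\le s$, the inequality of arithmetic and geometric means gives $z\le\sum_jd_j'\le x_m$. Moreover,
$$c_m\ge1+\sum_{j\le l}(1-P_{j-1})d_j'\ge1+\sum_{j\le l}\big(A-(A-1)\Pi_{j-1}\big)d_j'=A\sum_{j\le l}d_j'\ge Az.$$
This proves (4).

## 2 Finding the Optimal Strategy with Several Predictions

Fix any online problem and any type, and let $s=t\prod_i(k_i+1)$. We will show that the optimal ratio is $\rho_s(\mathcal A)$.

The skier uses the method of conditional expectations [1]. Take $p\in\mathcal P_s$ with finite worst-case ratio. By (1), $CR(x,\cdot)$ is bounded for every atom $x$ of $p$. Divide the atoms into at most $k_1+1$ nonempty groups, each of size at most $s/(k_1+1)$. Let $p^0,p^1,\dots$ be the conditional distributions on these groups.

The skier requests the expectations of the functions
$$y\mapsto R(p^i,y)-R(p^0,y),\qquad i\ge1.$$
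There are at most $k_1$ of them, and each is a soft prediction after an affine rescaling. The answers identify a group minimizing $R(p^i,q)$. This minimum is at most $R(p,q)$, because $p$ is an average of the $p^i$.

The skier repeats this step inside the chosen group. After $n$ rounds at most $t$ atoms remain, and the expected ratio has never increased. The optimal ratio is therefore at most $\rho_s(\mathcal A)$.

### 2.1 The Adversary's Strategy

The skier above keeps very little of each answer. We now show that the rest is of no use. We will smooth an arbitrary skier into a continuous map from $q$ to $\mathcal P_s$. The adversary will then play a distribution that is a best response to its own image.

Fix a skier of the given type with finite ratio, a number $r$ larger than that ratio, and a polytope $\Delta$. Open sets of distributions are understood relative to $\Delta$. An *$s$-rule* on an open set $O$ is a continuous map $\pi$ from $O$ to the distributions on some finite subset of $X$, with
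$$\pi(q)\in\mathcal P_s\quad\text{and}\quad R(\pi(q),q)<r\qquad\text{for all }q\in O.$$

**Claim.** *Let $K\subseteq\Delta$ be nonempty and compact. Suppose a skier of type $(k_1,\dots,k_n;t)$ achieves $R(p,q)<r$ for every $q\in K$ and all allowed answers. Then some open set containing $K$ has an $s$-rule, where $s=t\prod_i(k_i+1)$.*

We use induction on $n$. If $n=0$, the skier plays a fixed $p\in\mathcal P_t$, which is a constant rule on the open set $\{q:R(p,q)<r\}$.

Now let $n\ge1$. Let $\Gamma$ be the first predictor, and put $k=k_1$ and $s'=s/(k+1)$. The graph $\mathcal G=\{(q,u):q\in K,\ u\in\Gamma(q)\}$ is compact, and so is its projection $U\subset\mathbb R^k$.

**Step 1: a rule for each answer.** For $u\in U$, the set $K_u=\{q:(q,u)\in\mathcal G\}$ is nonempty and compact. After hearing $u$, the skier has type $(k_2,\dots,k_n;t)$ and satisfies the hypothesis on $K_u$. By induction there is an $s'$-rule $\pi_u$ on an open set $O_u\supseteq K_u$.

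There is also a $\delta_u>0$ such that, for $q\in\Delta$,
$$(q',u')\in\mathcal G,\quad|u'-u|<\delta_u,\quad|q-q'|<\delta_u\quad\Longrightarrow\quad q\in O_u.\tag{5}$$
Otherwise, compactness of $\mathcal G$ would give a sequence outside $O_u$ converging to a point of $K_u$.

Choose a finite $F\subseteq U$ such that the open balls of radius $\delta_u/2$ about the points $u\in F$ cover $U$. Set $\delta=\min_{u\in F}\delta_u/8$.

**Step 2: making the answer continuous.** Following Cellina [3], we construct an open set $N\supseteq K$ and a bounded continuous map $\gamma:N\to\mathbb R^k$ such that
$$\text{each }q\in N\text{ has a witness }(q',u')\in\mathcal G\text{ with }|q-q'|<\delta,\ |\gamma(q)-u'|<\delta.\tag{6}$$

By compactness of $\mathcal G$, each $q\in K$ has a radius $\eta(q)\in(0,\delta)$ with the following property. If $\tilde q\in K$ and $|\tilde q-q|<\eta(q)$, then $\Gamma(\tilde q)$ lies in the open $\delta$-neighborhood of $\Gamma(q)$.

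Cover $K$ by finitely many open balls with centers $q_i\in K$ and radii $\eta(q_i)/2$, and let $N$ be their union. Take a continuous partition of unity $(\phi_i)$ on $N$, with $\phi_i$ vanishing outside the $i$th ball. Choose $u_i\in\Gamma(q_i)$ and put $\gamma=\sum_i\phi_iu_i$.

Given $q\in N$, let $j$ maximize $\eta(q_j)$ among the indices with $\phi_j(q)>0$. Every $i$ with $\phi_i(q)>0$ satisfies $|q_i-q_j|<\eta(q_j)$, so $u_i$ lies in the open $\delta$-neighborhood of $\Gamma(q_j)$. That neighborhood is convex, so it contains $\gamma(q)$. This proves (6) with $q'=q_j$.

**Step 3: blending at most $k+1$ rules.** Take a locally finite triangulation of $\mathbb R^k$ whose simplices have diameter less than $\delta$. Let $\lambda_v$ be the barycentric coordinate function of the vertex $v$. These functions are continuous and nonnegative, and they sum to $1$. At any point, at most $k+1$ of them are nonzero.

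Put $N_v=\{q\in N:\lambda_v(\gamma(q))>0\}$. Only finitely many of these open sets are nonempty, because $\gamma$ is bounded.

Fix a nonempty $N_v$. Every witness $(q',u')$ of a point of $N_v$ has $|u'-v|<2\delta$. Choose one such witness, and choose $u(v)\in F$ at distance less than $\delta_{u(v)}/2$ from its second coordinate. Every witness of every point of $N_v$ then satisfies
$$|u'-u(v)|<4\delta+\delta_{u(v)}/2\le\delta_{u(v)}.$$
By (5), $N_v\subseteq O_{u(v)}$. We may therefore define
$$\pi(q)=\sum_{v:\,q\in N_v}\lambda_v(\gamma(q))\,\pi_{u(v)}(q),\qquad q\in N.$$

Each summand, extended by zero outside $N_v$, is continuous on $N$. Indeed, $\pi_{u(v)}$ is bounded and its coefficient vanishes at the boundary of $N_v$ in $N$. Each $\pi(q)$ is an average of at most $k+1$ members of $\mathcal P_{s'}$, all with expected ratio below $r$ against $q$. Thus $\pi$ is an $s$-rule, and the claim is proved.

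**The fixed point.** Apply the claim with $K=\Delta$ to obtain an $s$-rule $\pi$ on all of $\Delta$. Kakutani's theorem [5] states that a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex. It applies to
$$q\longmapsto\operatorname*{arg\,max}_{q'\in\Delta}R(\pi(q),q'),$$
because the objective is jointly continuous and is linear in $q'$. At a fixed point $q^*$,
$$\max_{q'\in\Delta}R(\pi(q^*),q')=R(\pi(q^*),q^*)<r.\tag{7}$$
So the single strategy $\pi(q^*)\in\mathcal P_s$ has ratio below $r$ on all of $\Delta$, without using any prediction.

It remains to remove the restriction to $\Delta$. Parametrize $\mathcal P_s$ by $s$ points of $X$ and a vector of $s$ weights. This parameter space is compact. For each finitely supported $q\in\mathcal A$, the condition $R(p,q)\le r$ defines a closed subset of it, by lower semicontinuity.

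By (7), any finitely many of these subsets intersect. Hence they all have a common point $p$. The worst cases in (1) are approached by distributions with at most two atoms, so $\rho_s(\mathcal A)\le r$. Letting $r$ decrease to the skier's ratio completes the proof of our main result.

> **Theorem 1.** For every online problem and for $\mathcal A=\mathcal Q$ or $\mathcal Q_\alpha$, the infimum of the ratios of skiers of type $(k_1,\dots,k_n;t)$ is
> $$\rho_s(\mathcal A),\qquad s=t\prod_{i=1}^n(k_i+1).$$
> The infimum is unchanged if only soft predictions are allowed.

Neither condition on predictors can be dropped. The index of the best atom of an optimal $p\in\mathcal P_s$ is a single number that yields ratio $\rho_s$, however large $s$ is. The set of best indices has a compact graph but need not be convex. Breaking ties makes it convex but can destroy the closed graph.

The theorem also gives a simple bound for every problem. Some atom of any $p\in\mathcal P_s$ has mass at least $1/s$, so
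$$\rho_s-1\ge(\rho_1-1)/s.$$
For paging with cache size $M$ we have $\rho_1\ge M$ [13]. A deterministic paging algorithm with one round of predictions thus needs $\Omega(M/\log M)$ real outputs to reach expected ratio $O(\log M)$.

### 2.2 Analysis of the Optimal Ratio

We return to Ski Rental and take $p\in\mathcal P_s$ as in Section 1.4. Since $c_j\le J(p)x_j$ for all $j$, (4) gives $J(p)=A_s(z)$ for some $z\le1$. Hence $J(p)\ge A_s(1)$, and by (3) the uniform grid attains this value.

Now suppose that $\alpha$ is given. Buying at time $1$ has ratio $1$ on every short season and $2$ on every long one. If $p$ puts mass $\theta$ at time $1$ and otherwise follows $p'$, then
$$J(p;\alpha)=\theta(1+\beta)+(1-\theta)J(p';\alpha).$$
All atoms of $p'$ are below $1$, so (4) applies to $p'$ with $A=\sup_{y\le1}R(p',y)$. It gives $J(p';\alpha)\ge L_s(z)$ for some $z<1$, where
$$L_s(z)=A_s(z)(\alpha+\beta z).$$
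Conversely, (3) achieves $L_s(z)$ for every $z\le1$. Therefore
$$\rho_s(\alpha)=\min\Big\{1+\beta,\ \inf_{0<z\le1}L_s(z)\Big\}.$$

Put $\zeta=(s+1)z/s$ and $w=1+z/s=1+\zeta/(s+1)$. The derivative $L_s'(z)$ has the sign of
$$\beta(w^{s+1}-w)-(\alpha+\beta z)=\beta(w^{s+1}-\zeta)-1.$$
This increases from $-\alpha$ to $\infty$, so it has one positive root $\zeta_s$. At that root $L_s$ takes its global minimum $\beta w^{s+1}=1+\beta\zeta_s$. If $\zeta_s\le1$, the minimizing $z$ is below $1$ and is feasible. Otherwise buying at time $1$ is better. We have shown the following.

> **Theorem 2.** For Ski Rental,
> $$\rho_s=\frac1{1-(1+1/s)^{-s}},\qquad \rho_s(\alpha)=1+(1-\alpha)\min\{1,\zeta_s\},$$
> where $\zeta_s$ is the positive solution of $\left(1+\frac{\zeta}{s+1}\right)^{s+1}-\zeta=\frac1{1-\alpha}$.

The first expression is familiar from the discrete problem [6]. With $\rho_\infty=e/(e-1)$, it satisfies
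$$\rho_s=\rho_\infty+\frac{e}{2(e-1)^2s}+O(s^{-2}).$$
At $s=1$ we have $\zeta_1=2\sqrt{\alpha/\beta}$, which recovers the formula of [12].

As $s\to\infty$, $\zeta_s$ decreases to the positive root $z^*$ of $e^z-z=1/\beta$, which is the cutoff of [7]. Rounding purchase times in $(0,1]$ up to multiples of $1/s$ increases costs by a factor of at most $1+1/s$. So the optimum over all randomized strategies is the limit
$$1+(1-\alpha)\min\{1,z^*\}.$$

The Lambert $W$ expression in [7] equals $1+(1-\alpha)z^*$. It is therefore optimal exactly when $z^*\le1$, that is, when $\alpha\le\alpha_0$. The discrepancy arises because the differential equation in [7] is derived on $[0,B]$ but is also used beyond $B$. For $\alpha>\alpha_0$ it is optimal to buy at time $B$, a strategy whose guarantee $2-\alpha$ already appears in [12, 14].

### 2.3 The Choice of Question

Theorem 1 allows any soft prediction. We now compare two simple kinds for a deterministic skier with $k\ge1$ questions and $\mathcal A=\mathcal Q$. A *sharp threshold* question asks for $\Pr[y\le a]$, and [7] uses $a=1$. A *blurred threshold* question asks for
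$$H(a)=\Pr\big[\xi\min(y,1)\le a\big]=\mathbb E_q\left[\frac{\min(y,a)}{\min(y,1)}\right],\qquad0\le a\le1,$$
where $\xi$ is uniform on $[0,1]$ and independent of $y$. The variable $\xi$ only defines the label; the skier never samples it.

**Blurred thresholds.** Let $s=2^k$ and $H_j=H(j/s)$. For $1\le j\le s$,
$$\mathbf 1[y>j/s]\le s\big(\min(y,j/s)-\min(y,(j-1)/s)\big),$$
and therefore
$$R(j/s,q)\le(s+1)H_j-sH_{j-1}.\tag{8}$$
The targets $T_j=\rho_s\big(1-(1+1/s)^{-j}\big)$ satisfy $(s+1)T_j-sT_{j-1}=\rho_s$. Also $H_0=T_0=0$ and $H_s=T_s=1$.

The skier maintains indices $i<j$ with $H_i\ge T_i$ and $H_j\le T_j$, starting from $i=0$ and $j=s$. Each question asks for $H_l$ at the midpoint $l$. If $H_l\le T_l$, then $l$ replaces $j$, and otherwise it replaces $i$. After $k$ questions $i=j-1$, and the skier buys at time $j/s$. By (8), the ratio is at most $\rho_s$.

**Sharp thresholds in one round.** Let $s=k+1$ and use the thresholds $2/s,3/s,\dots,1$. They divide $Y$ into cells $I_1,\dots,I_s$, in increasing order, whose probabilities the skier learns. For $y\in I_i$ and $1\le j\le s$,
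$$CR(j/s,y)\le D_{ji}:=\lim_{y'\downarrow i/s}CR(j/s,y').$$
Indeed, both sides are $1$ if $j>i$, and $D_{ji}=(s+j)/i$ otherwise.

The skier buys at the time $j/s$ minimizing $\sum_iq(I_i)D_{ji}$. By (3), the equalizing strategy has $\sum_jp_jD_{ji}=\rho_s$ for every $i$. So the minimum is at most $\rho_s$.

**Adaptive sharp thresholds.** For a lower bound we need a family of distributions. Let $G:[0,1]\to[0,\infty)$ be continuously differentiable and nonincreasing, with integral $1$. Let $q_G$ have density $-yG'(y)$ on $(0,1]$ and mass $G(1)$ at $y=2$. Integration by parts shows that this is a probability distribution, and that
$$R(x,q_G)=G(x)+\int_0^xG\quad(x\le1),\qquad R(x,q_G)\ge R(1,q_G)\quad(x\ge1).\tag{9}$$

Let $\mu=1/(e-1)=\rho_\infty-1=\rho_\infty/e$, so that $4/7<\mu<7/12$. Take
$$\theta=\frac1{4(k+1)},\qquad G(x)=\theta+(1-\theta)\rho_\infty e^{-x}.$$
Then $R(x,q_G)=\rho_\infty+\theta(x-\mu)$ for $x\le1$. Run the skier on $q_G$, and let $x$ be its purchase time. If $x\ge1$, its ratio is at least $\rho_\infty+\theta(1-\mu)>\rho_\infty+\theta/6$.

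If $x<1$, the thresholds it asked about cut $(x,1]$ into at most $k+1$ intervals $(a,b]$. Move the mass of each interval to a point just above $a$. No answer changes, so the skier still buys at $x$. In the limit, the interval $(a,b]$ adds
$$(1+x)\int_a^b\Big(\frac1a-\frac1y\Big)(1-\theta)\rho_\infty ye^{-y}\,dy\ \ge\ \frac{(1-\theta)\mu(b-a)^2}2$$
to the expected ratio, where the left side is infinite if $a=0$.

By Cauchy–Schwarz, the total gain is at least $2(1-\theta)\mu\theta(1-x)^2$. This is at least $\theta(1-x)^2$, since $\theta\le1/8$. The ratio therefore exceeds $\rho_\infty$ by at least
$$\theta\big(x+(1-x)^2-\mu\big)\ge\theta(3/4-\mu)>\theta/6.$$
Together with Theorem 1, these three arguments give the following.

> **Theorem 3.** For a deterministic skier and $k\ge1$:
> - $k$ adaptive blurred thresholds attain $\rho_{2^k}$, the optimum over all predictors with $k$ outputs in total.
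> - $k$ sharp thresholds in one round attain $\rho_{k+1}$, the optimum over all predictors with $k$ outputs in one round.
> - $k$ adaptive sharp thresholds cannot attain less than $\frac e{e-1}+\frac1{24(k+1)}$.

### 2.4 Sensitivity of the Skier's Strategy to Prediction Errors

Suppose now that the adversary may change each soft prediction by up to $\epsilon$. The binary search above ends with $H_{j-1}\ge T_{j-1}-\epsilon$ and $H_j\le T_j+\epsilon$. By (8), its ratio is at most $\rho_s+(2s+1)\epsilon$. More questions give a better dependence on $\epsilon$, which we now determine as $\epsilon\to0$.

Take a grid with $x_1=\sqrt\epsilon$, $x_m=1$ and $d_j\le\epsilon$ for $j\ge2$. For each $j$, the skier requests the expectation of
$$g_j(y)=x_j\big(CR(x_j,y)-1\big)\in[0,1].$$
From the answer $\hat g_j$ it forms the estimate $1+(\hat g_j+\epsilon)/x_j$, which lies between $R(x_j,q)$ and $R(x_j,q)+2\epsilon/x_j$. It buys at the time with the smallest estimate.

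Averaging over the equalizing strategy (2) bounds the ratio by $A+2\epsilon\sum_jp_j/x_j$. We have $1\ge\ln\Pi_m\ge1-\frac12\sum_jd_j^2\ge1-\epsilon$, so $A=\rho_\infty+O(\epsilon)$. Since $\Pi_{j-1}\le e^{x_{j-1}}$,
$$\sum_j\frac{p_j}{x_j}\le(A-1)\Big(1+\int_{\sqrt\epsilon}^1\frac{e^x}x\,dx\Big)=\frac\mu2\ln\frac1\epsilon+O(1).$$
The ratio is thus at most $\rho_\infty+\mu\epsilon\ln(1/\epsilon)+O(\epsilon)$.

For the lower bound, let $\epsilon\le1/4$ and set
$$b=2\sqrt\epsilon,\qquad\Lambda=2\epsilon\ln(1+1/b),\qquad G(x)=\rho_\infty(1+\Lambda)e^{-x}-\frac{2\epsilon}{x+b}.$$
This function has integral $1$ on $[0,1]$. It satisfies $G'\le-\mu+\frac12<0$ and $G(1)\ge\mu-2\epsilon>0$. By (9), for every $x>0$,
$$R(x,q_G)\ge\rho_\infty+\mu\Lambda-\frac{2\epsilon}{\min(x,1)}.$$

The adversary answers each question $g$ with $(1-2\epsilon)\mathbb E_{q_G}[g]+\epsilon$. For any $y$, let $q_y$ put mass $2\epsilon$ at $y$ and otherwise follow $q_G$. The answers are within $\epsilon$ of the truth for every $q_y$, so the skier picks the same $x$ against all of them.

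If $x=0$, the ratio is unbounded. Otherwise $\sup_yCR(x,y)\ge1/\min(x,1)$, and hence
$$\sup_yR(x,q_y)\ge(1-2\epsilon)(\rho_\infty+\mu\Lambda).$$
Since $\Lambda=\epsilon\ln(1/\epsilon)+O(\epsilon)$, the two bounds agree.

> **Theorem 4.** Suppose a deterministic skier may request any finite number of soft predictions, each with additive error at most $\epsilon$. Whether or not the requests are adaptive, the optimal ratio is
> $$\frac e{e-1}+\frac{\epsilon\ln(1/\epsilon)}{e-1}+O(\epsilon).$$

## 3 Numerical Examples

Table 1 evaluates the formulas above. By Theorem 1, no choice of predictors improves any entry. In particular, the ratio $1.8$ of [12] is optimal over all predictors with one output.

**Table 1: Optimal ratio of a deterministic skier with $k$ predicted numbers**

| $k$ | 0 | 1 | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| One round, $\rho_{k+1}$ | 2 | 1.8 | 1.7297 | 1.6938 | 1.6719 | 1.6466 | 1.6234 |
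| Adaptive, $\rho_{2^k}$ | 2 | 1.8 | 1.6938 | 1.6387 | 1.6105 | 1.5892 | 1.5824 |

To illustrate the binary search, let $k=2$, so that $T_1\approx0.3388$ and $T_2\approx0.6098$. Suppose the season has length $0.3$ with probability $0.15$ and length $2$ otherwise. The skier learns that $H(1/2)=0.575\le T_2$, then that $H(1/4)=0.3375\le T_1$, and buys at time $1/4$. The expected ratio is $1.6875$, just below $\rho_4$.

We also revisit the two predictions used in the experiments of [7]. Given $\alpha=0.15$, a deterministic skier with zero, one or two further adaptive predictions has optimal ratio about $1.71$, $1.60$ or $1.53$. These values decrease toward the randomized optimum of about $1.46$. Given a correct prediction $\alpha=0.6$, the formula of [7] gives about $1.54$, while the optimum is $1.4$. There, neither randomness nor further predictions improve the worst case.

## 4 Conclusions

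For the worst-case expected competitive ratio, a round of $k$ real-valued predictions is worth exactly a biased die with $k+1$ faces, and successive rounds multiply. This holds for general online problems and for a broad class of predictors, among which soft predictions are optimal. For Ski Rental it gives the exact ratio for every combination of outputs, rounds and final randomization.

Our theorem assumes that the skier randomizes after hearing the answers, as in [7]. We do not know whether the same exchange rate holds when limited randomness is also used to choose the questions. We also leave open the best adaptive rate when each question must be the probability of a noiseless event, not necessarily a threshold.
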